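# Truly Block Eigensolvers from Singular Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for the Riemannian gradient solver for the top-$k$ eigenspace of a symmetric $n\times n$ matrix $A$ assume that the start has nonzero Binet–Cauchy overlap with a solution. This assumption is necessary for subspace iteration and for the gradient flow that the solver discretizes. We show that the solver itself does not need it, and we determine what takes its place. Call a start indecomposable if its projector and $A$ share no nontrivial invariant subspace. If the distinct eigenvalues of $A$ have distinct differences, the solver converges to a global optimum from every indecomposable start, for almost every choice of its first $k(n-k)$ step-sizes. Multiplicities are arbitrary, and the $k$-th gap may be zero. For any simple spectrum and any start, the limit maximizes the objective on an orbit of the Lie group generated by $A$ and the initial projector. Indecomposability then suffices outside an explicit list of sizes, all with $n\le k(k+1)/2$, and every size on the list has a counterexample.

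## 1 INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal, and orthonormal eigenvectors $v_1,\dots,v_n$. For $1\le k<n$, a top-$k$ eigenspace is a solution of

$$\max_{X^\top X=I_k} f(X)=\tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Truly block solvers update all columns of $X$ together, without deflation. Xu and Gao (2018) analyzed such solvers through the Binet–Cauchy potential

$$\Psi(X,V_k)=1-\det(V_k^\top X)^2,\qquad V_k=(v_1,\dots,v_k).$$

When $\lambda_k>\lambda_{k+1}$, they obtain linear convergence of the deterministic solver if $\Psi(X_0,V_k)<1-\gamma$, with a step-size proportional to $\gamma$. We ask what happens at the *singular starts*, where $\Psi(X_0,V_k)=1$.

One expects failure. For any matrix function $g$, the rank of $V_k^\top g(A)X_0$ is at most that of $V_k^\top X_0$. So in exact arithmetic a singular start defeats subspace iteration, all its shifted and filtered variants, and the gradient flow of $f$, whose solution is $\operatorname{span}(e^{sA}X_0)$.

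The discrete solver behaves differently. Let $A=\operatorname{diag}(\lambda_1>\dots>\lambda_n>0)$, with $k\ge2$ and $n>k(k+1)/2$. Let $X_0$ span the all-ones vector and the zero-sum vectors supported on the last $k$ coordinates. Then $V_k^\top X_0$ has rank one, and subspace iteration converges to $\operatorname{span}(v_1,v_{n-k+1},\dots,v_{n-1})$. Our results show that the gradient solver finds all $k$ top eigenvectors from this start, for almost every step-size schedule. Its discretization error supplies the missing directions.

The contributions are as follows.

- For spectra with distinct differences and arbitrary multiplicities, we determine the limiting objective value from every start. The only obstruction to optimality is an invariant subspace shared by $A$ and $X_0X_0^\top$.
- For every simple spectrum and every start, we identify the manifold that the step-sizes explore, and show that the solver maximizes $f$ on it.
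- We list exactly the sizes $(n,k)$ at which a simple spectrum can have a further obstruction.
- For an unperturbed constant step-size, we prove convergence to the optimum from almost every singular start.

Section 2 discusses earlier work and Section 3 sets up the solver. Section 4 states and proves the results, and Section 5 describes their limits.

## 2 RELATED WORK

Existing rates require a nonsingular start. Alimisis and Vandereycken (2022) analyze steepest descent through a weak convexity property whose constant vanishes when the largest principal angle $\theta_k$ to the solution reaches $\pi/2$. Wang, Hu and Wai (2026) find the sharp gradient dominance constant $2(\lambda_k-\lambda_{k+1})\cos^2\theta_k$, which also vanishes there. Analyses of block Oja iterations obtain nonsingularity from a random start (Allen-Zhu and Li, 2017; Huang et al., 2021). Krylov methods can recover $k$ eigenvectors from a single vector (Meyer et al., 2024), but they enlarge the search space. The solver studied here keeps one $k$-dimensional subspace and performs no Rayleigh–Ritz extraction.

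Saddle avoidance theorems hold for almost every start (Lee et al., 2017), also under varying step-sizes (Panageas et al., 2019; Muşat and Boumal, 2026). They say nothing about a prescribed start, or about the singular starts, which form a null set. Chen et al. (2023) treat fixed starts for coordinate descent, where both the step-sizes and the directions are random. We vary only one scalar per iteration.

**Table 1: Starts from which convergence to an optimum is established**

| Result | Starts | Covers $\Psi=1$ |
|---|---|---|
| Subspace iteration, gradient flow | exactly those with $\Psi<1$ | no |
| Xu and Gao (2018) | $\Psi<1-\gamma$ | no |
| Alimisis and Vandereycken (2022); Wang et al. (2026) | regions with $\theta_k<\pi/2$ | no |
| Saddle avoidance theorems | almost every start | no |
| Theorems 4.1 and 4.3 | every indecomposable start | yes |
| Theorem 4.4 | almost every singular start | yes |

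The closest work in spirit treats the parameters of an eigensolver as controls. Helmke and Fuhrmann (2000) describe the reachable sets of shifted inverse iteration, and Jordan and Helmke (2002) show that the shifted QR algorithm is not controllable. Those iterations apply functions of $A$, so they cannot repair a singular start. Connectivity together with distinct eigenvalue differences is a familiar criterion in quantum control (Altafini, 2002). There both generating matrices drive the system, whereas our initial projector is only a starting point. We also use the correspondence between Jordan triple systems and homogeneous spaces (Loos, 1971), proving the part we need, and a classification of representations found in Serre (1979) and Pink (1998).

## 3 PRELIMINARIES

### 3.1 The Grassmann Manifold

We identify a $k$-dimensional subspace with its orthogonal projector $P$. These projectors form a compact real algebraic manifold $\mathrm{Gr}$ of dimension $d=k(n-k)$, on which $f(P)=\frac12\operatorname{tr}(AP)$. The critical points of $f$ are the invariant subspaces of $A$. For invertible $g$, let $g\cdot P$ be the projector onto the image of the subspace under $g$. The gradient flow is $\phi_s(P)=e^{sA}\cdot P$ (Helmke and Moore, 1994). Matrix norms are Frobenius norms.

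We use standard facts about an irreducible real algebraic set $\mathcal Y$ (Bochnak et al., 1998, Chapters 2–3). Its proper algebraic subsets have smaller dimension, and any two nonempty Zariski open subsets meet. Its nonsingular points form a nonempty Zariski open subset, which is an analytic manifold of dimension $\dim\mathcal Y$. At those points the Zariski tangent space has the same dimension. Finally, the Zariski closure of the image of $\mathbb R^m$ under a rational map without real poles is irreducible, and its dimension is the generic rank of the map.

### 3.2 The First-Order Solver

Solver 1 of Xu and Gao (2018) is Riemannian gradient ascent with the polar retraction:

$$G_t=(I-X_tX_t^\top)AX_t,\qquad X_{t+1}=(X_t+\alpha_{t+1}G_t)(I+\alpha_{t+1}^2G_t^\top G_t)^{-1/2}.$$

In terms of $P_t=X_tX_t^\top$, it reads

$$P_{t+1}=F_{\alpha_{t+1}}(P_t),\qquad F_\alpha(P)=\big(I+\alpha(I-P)AP\big)\cdot P.\tag{2}$$

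The map $F$ is rational and has no poles on $\mathbb R\times\mathrm{Gr}$. It is a consistent one-step scheme for the flow, so $F_{s/m}^m\to\phi_s$ as $m\to\infty$. Hence *a closed set invariant under all $F_\alpha$, $\alpha\in\mathbb R$, is invariant under the flow*.

Let $L=\lambda_1-\lambda_n$ and fix $0<\bar\alpha<2/L$. A schedule is *admissible* if $0<\alpha_t\le\bar\alpha$ and $\sum_t\alpha_t=\infty$. A statement holds *for almost every schedule* if, for each admissible tail $(\alpha_t)_{t>d}$, it holds for Lebesgue-almost every $(\alpha_1,\dots,\alpha_d)\in(0,\bar\alpha]^d$. This covers constant and diminishing schedules after an arbitrarily small random perturbation of their first $d$ entries.

## 4 THEORETICAL ANALYSIS

### 4.1 Notions and Notations

A point $P$ is *indecomposable* if $0$ and $\mathbb R^n$ are the only subspaces invariant under both $A$ and $P$. Equivalently, every symmetric matrix commuting with both is scalar. This is a Zariski open condition on $P$. For a simple spectrum, it says that the graph with edges $\{i,j\}$ for $v_i^\top Pv_j\ne0$ is connected.

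The matrix $A$ has *distinct differences* if, for any eigenvalues $a,b,a',b'$, the equality $a-b=a'-b'\ne0$ implies $a=a'$ and $b=b'$. This places no restriction on multiplicities.

Let $\mathfrak g$ be the real Lie algebra generated by $A$ and $P_0$. Let $\mathcal O\subseteq\mathrm{Gr}$ be the orbit of $P_0$ under the group generated by $\exp\mathfrak g$.

**Charts and weights.** Let $P_*$ be critical, and write $A=\operatorname{diag}(M,N)$ on $\operatorname{range}P_*\oplus\ker P_*$. The *chart at $P_*$* identifies $Z\in\mathbb R^{(n-k)\times k}$ with the span of $\binom IZ$. Its image is Zariski open in $\mathrm{Gr}$.

Put $HZ=NZ-ZM$, so that $\phi_s(Z)=e^{sH}Z$. The eigenvalues of $H$ are called *weights*. Let $Z_w$ be the component of $Z$ of weight $w$, and let $Z_-,Z_0,Z_+$ collect the negative, zero and positive weights. The product $Z_uZ_v^\top Z_w$ has weight $u-v+w$.

With $R=(I+Z^\top Z)^{-1}Z^\top(HZ)$, direct multiplication gives $(I-P)A\binom IZ=\binom{-R}{HZ-ZR}$. Therefore, whenever $I-\alpha R$ is invertible,

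$$F_\alpha(Z)=Z+\alpha(HZ)(I-\alpha R)^{-1}.\tag{3}$$

Near $Z=0$ this becomes

$$F_\alpha(Z)=(I+\alpha H)Z+\alpha^2C(Z)+O(\|Z\|^5),\qquad C(Z)=(HZ)Z^\top(HZ).\tag{4}$$

The component of $C$ of weight $\omega$ is

$$C_\omega(Z)=\sum_{u-v+w=\omega}uw\,Z_uZ_v^\top Z_w.$$

Three negative weights can thus produce a positive one, which the flow never does.

Finally, set $\Omega_U=\begin{pmatrix}0&-U^\top\\U&0\end{pmatrix}$. It generates the vector field $U+ZU^\top Z$ in the chart. The rotation $\exp\Omega_{\arctan U}$ sends $P_*$ to the point with coordinate $U$. Here $\arctan$ acts on singular values, so $\arctan U$ is a linear combination of the matrices $U(U^\top U)^j$. If $U$ has weight zero, this rotation commutes with $A$.

### 4.2 Main Results

**Theorem 4.1.** *Suppose that $A$ has distinct differences. From every indecomposable start, the solver converges to a global optimum of (1) for almost every schedule.*

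*More generally, for any start, decompose $\mathbb R^n$ orthogonally into minimal subspaces $\mathcal R_j$ invariant under $A$ and $P_0$. Let $k_j$ be the rank of $P_0$ on $\mathcal R_j$. For almost every schedule, the limit is a direct sum of top-$k_j$ eigenspaces of the restrictions $A|_{\mathcal R_j}$.*

**Theorem 4.2.** *Suppose that $A$ has simple spectrum, and let $P_0$ be arbitrary. All iterates lie in the compact manifold $\mathcal O$. The map $(\alpha_1,\dots,\alpha_d)\mapsto P_d$ is almost everywhere a submersion into $\mathcal O$. For almost every schedule, the solver converges to a maximizer of $f$ on $\mathcal O$.*

Call $(n,k)$ *exceptional* if $n=2k\ge6$, or if

$$(n,k)=\left(\binom pq,\binom{p-1}{q-1}\right)\quad\text{for some }2\le q\le p-2.$$

**Theorem 4.3.** *If $(n,k)$ is not exceptional and $A$ has simple spectrum, then from every indecomposable start the solver converges to $\operatorname{span}V_k$ for almost every schedule. This holds in particular when $n>k(k+1)/2$.*

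*For each exceptional pair, there are a matrix with simple spectrum and an indecomposable start for which every schedule fails.*

**Theorem 4.4.** *Suppose that $A$ has simple spectrum and $2\le k\le n-2$. Fix any constant step-size $0<\alpha<1/L$. The solver converges to $\operatorname{span}V_k$ from almost every singular start, with respect to $(d-1)$-dimensional Hausdorff measure.*

**Remark 1.** In the example of Section 1, every entry in the first row of $P_0$ is $1/n$. The start is therefore indecomposable, and Theorem 4.3 applies.

**Remark 2.** One cannot have both every schedule and every indecomposable start. Take a simple spectrum, $2\le k\le n-2$, and a fixed admissible schedule. Lemma A.2 gives a hypersurface of starts converging to $\operatorname{span}(v_1,\dots,v_{k-1},v_{k+1})$. Decomposable starts have at least two zero entries in the chart there, so they do not fill this hypersurface.

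### 4.3 Proofs

Let $\mathcal Y$ be the Zariski closure of the set of all points $F_{\alpha_m}\circ\dots\circ F_{\alpha_1}(P_0)$, with $m\ge0$ and $\alpha_i\in\mathbb R$. The first three lemmas are proved in the supplementary material.

**Lemma 4.5.** *Every flow line converges to a critical point. The function $f_\infty(P)=\lim_{s\to\infty}f(\phi_s(P))$ satisfies $f_\infty\ge f$, takes finitely many values, and has algebraic sublevel sets. In the chart at a critical point $P_*$, we have $f_\infty(Z)\le f(P_*)$ if and only if $Z_+=0$.*

**Lemma 4.6.** *For every $A$ and $P_0$, the set $\mathcal Y$ is irreducible and invariant under all $F_\alpha$. The map $(\alpha_1,\dots,\alpha_d)\mapsto P_d$ has generic rank $\dim\mathcal Y$. For almost every schedule, the solver converges to a maximizer of $f$ on $\mathcal Y$.*

**Lemma 4.7.** *The orbit $\mathcal O$ is a compact submanifold invariant under all $F_\alpha$.*

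It remains to show that $\mathcal Y$ is large. Since it is invariant under all real step-sizes, we may use inadmissible ones. The key step-size is $\alpha=-1/\omega$, which cancels the linear term of weight $\omega$ in (4) and exposes the cubic term.

A polynomial vector field $\xi$ is *tangent* to an algebraic set $\mathcal T$ if $Dh[\xi]$ vanishes on $\mathcal T$ whenever the polynomial $h$ does. Tangent fields are closed under Lie brackets. The *multihomogeneous parts* of a field are obtained by grouping its terms according to their degrees in each component $Z_w$.

**Lemma 4.8.** *Let $\mathcal S\subseteq\mathrm{Gr}$ be algebraic and invariant under all $F_\alpha$. Assume it is also invariant under $e^\Omega$ for every skew-symmetric $\Omega$ commuting with $A$. Let $P_*$ be a critical point with $f\le f(P_*)$ on $\mathcal S$, and in its chart put*

$$\mathcal T=\{Z\in\mathcal S:Z=Z_-\}.$$

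*Regard each $C_\omega$ as a polynomial in $Z_-$. Then:*

*(a) $\mathcal T$ is invariant under all scalings $\tau Z=\sum_{w<0}\tau_wZ_w$, with $\tau_w\in\mathbb R$.*

*(b) For $\omega>0$, every multihomogeneous part of $C_\omega$ vanishes on $\mathcal T$.*

*(c) For $\omega<0$, every multihomogeneous part of $C_\omega$ and of $Q_\omega=DC_\omega[C_\omega]$ is tangent to $\mathcal T$.*

*Proof.* The set $\mathcal S$ is flow-invariant, so Lemma 4.5 gives $Z_+=0$ at all its points in the chart. Fix $Z\in\mathcal T$.

(a) Substitution shows that $\phi_{-s}F_\alpha\phi_s(Z)$ is given by (3) with $Z^\top$ replaced by $(e^{2sH}Z)^\top$ in $R$. This matrix tends to zero as $s\to\infty$. Hence $(I+\alpha H)Z\in\mathcal T$.

Iterating, $g(H)Z\in\mathcal T$ for every real-rooted polynomial $g$ with $g(0)=1$. If there are $r$ negative weights, the values at those weights of such polynomials of degree $r$ cover an open subset of $\mathbb R^r$. Since $\mathcal T$ is algebraic, (a) follows.

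(b) We have $F_1(\epsilon\tau Z)_+=0$ for small $\epsilon$. By (4), $C_\omega(\tau Z)=0$. Now compare coefficients in $\tau$.

(c) Fix $\sigma\ne0$ and choose $\alpha$ so that $1+\alpha\omega=\sigma\epsilon^2$. The point $F_\alpha(\epsilon Z)$ lies in $\mathcal S$ and has no positive part. Its zero-weight part $U$ is $O(\epsilon^3)$ and is its limit under the flow.

The rotation $\exp(-\Omega_{\arctan U})$ preserves $\mathcal S$, commutes with the flow, and sends $U$ to $0$. It therefore moves $F_\alpha(\epsilon Z)$ into $\mathcal T$. It changes the coordinate by $-U+O(\epsilon^5)$. The resulting point has components

$$\epsilon(1+\alpha w)Z_w+O(\epsilon^3)\quad(w\ne\omega),\qquad \epsilon^3\big(\sigma Z_\omega+\alpha^2C_\omega(Z)\big)+O(\epsilon^5)\quad(w=\omega).$$

By (a), we may divide these by $\epsilon(1+\alpha w)$ and $\sigma\epsilon^3$, respectively. Letting $\epsilon\to0$ gives $Z+C_\omega(Z)/(\sigma\omega^2)\in\mathcal T$. Thus $Z\mapsto Z+tC_\omega(Z)$ preserves $\mathcal T$ for every real $t$.

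Following this map by the one with parameter $-t$ gives $Z-t^2Q_\omega(Z)+O(t^3)$. So $C_\omega$ and $Q_\omega$ are tangent. Both take values of weight $\omega$. Conjugating by an invertible scaling therefore shows that $C_\omega(\tau Z)$ and $Q_\omega(\tau Z)$ are tangent as well. Compare coefficients in $\tau$. □

#### Proof of Theorem 4.1

The update (2) acts separately on the subspaces $\mathcal R_j$, and each restriction of $A$ has distinct differences. By Fubini's theorem, it suffices to treat an indecomposable start. By Lemma 4.6, we must show that $c=\max_{\mathcal Y}f$ is the global maximum.

Indecomposability and the condition $f_\infty=c$ each define a nonempty Zariski open subset of $\mathcal Y$. Choose $\hat P$ satisfying both. Let $P_*$ be its flow limit, so that $f(P_*)=c$. The chart at $P_*$ is flow-invariant, so it contains $\hat P$, with a coordinate $\hat Z=\hat Z_-$.

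Let $\mathcal S$ be the set of points from which every finite sequence of real step-sizes, including the empty one, leads into $\{f_\infty\le c\}$. It is an intersection of algebraic sets and contains $\mathcal Y$. It is invariant under all $F_\alpha$ and under all orthogonal matrices commuting with $A$. Thus Lemma 4.8 applies, and $\hat Z\in\mathcal T$.

Let $E_a$ be the $a$-eigenspace of $M$ and $E'_b$ the $b$-eigenspace of $N$. Write $Z_{ba}:E_a\to E'_b$ for the blocks of $Z$. Since differences are distinct, each nonzero weight corresponds to a single block.

A *walk* is a sequence of eigenvalues $\gamma=(a_0,b_1,a_1,\dots,a_{m-1},b_m)$, alternately of $M$ and $N$, in which each $b_i$ is smaller than its neighbours. Its *word* is

$$Z_\gamma=Z_{b_ma_{m-1}}Z_{b_{m-1}a_{m-1}}^\top\cdots Z_{b_1a_1}^\top Z_{b_1a_0}.$$

The walk is *rising* if $b_m>a_0$.

For $b\ne a$, the polynomial $C_{b-a}$ is a combination of all three-factor words from $E_a$ to $E'_b$. Its coefficients are positive, being products of two negative weights. The multidegree of such a word determines $u+v+w$, hence the middle weight $v$, hence the word. So each multihomogeneous part is a positive multiple of a single word.

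**Claim.** *Every rising word vanishes on $\mathcal T$.*

We use induction on $m$. No walk with $m=1$ is rising, and the case $m=2$ is Lemma 4.8(b). Let $m\ge3$. If a proper prefix or suffix of $\gamma$ is a rising walk, we are done by induction. We may therefore assume

$$b_i\le a_0<b_m\le a_i\qquad(1\le i\le m-1).\tag{5}$$

In particular, $a_i\ne a_0$ for $i\ge1$. Put $B=Z_{b_1a_0}$.

*Case 1: $b_2<a_0$.* The walk $\gamma'=(a_0,b_2,a_2,\dots,b_m)$ is rising and shorter, so $Z_{\gamma'}$ vanishes on $\mathcal T$. By (5), the block $Z_{b_2a_0}$ occurs in it exactly once. The field with value $Z_{b_2a_1}Z_{b_1a_1}^\top B$ in that block, and zero elsewhere, is tangent by Lemma 4.8(c). Differentiating $Z_{\gamma'}$ along it gives $Z_\gamma=0$.

*Case 2: $b_2=a_0$.* The preceding shortcut now has weight zero, so we use the block $(b_1,a_2)$ instead. Its weight $\omega$ is negative by (5). Set

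$$K=Z_{b_1a_1}Z_{b_2a_1}^\top Z_{b_2a_2}.$$

Both $K$ and $BB^\top Z_{b_1a_2}$ occur in $C_\omega$. Hence $BB^\top K$ occurs in $Q_\omega$, with a positive coefficient. Since $b_1\ne b_2$ and $a_0\notin\{a_1,a_2\}$, it is the only word from $E_{a_2}$ to $E'_{b_1}$ using these five blocks. This remains true when $a_1=a_2$. By Lemma 4.8(c), the field with value $BB^\top K$ in the block $(b_1,a_2)$ is tangent.

The walk $\gamma'=(a_0,b_1,a_2,b_3,\dots,b_m)$ is rising and shorter. Write its vanishing word as $WZ_{b_1a_2}^\top B$, so that $Z_\gamma=WK^\top B$. Differentiate it along this field. The displayed occurrence of $Z_{b_1a_2}$ contributes $Z_\gamma B^\top B$.

Any occurrence inside $W$ contributes a product with two more factors than $Z_\gamma$, containing an inserted $BB^\top$. At least three factors stand to the right of the inserted $B$. The left part of the product, ending with that $B$, is therefore a shorter rising word, and it vanishes.

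Thus $Z_\gamma B^\top B=0$. Since $BB^\top B$ and $B$ have the same range, $Z_\gamma=0$. This proves the claim.

Let $a$ be the smallest eigenvalue of $M$. Consider the span of $E_a$ and all its images under products of blocks of $\hat Z$ and their transposes. This space is invariant under $A$, $P_*$, $\hat Z$ and $\hat Z^\top$, and hence under $\hat P$. By indecomposability it is $\mathbb R^n$.

Each $E'_b$ is therefore spanned by images of words starting at $a$. By the claim, $N$ has no eigenvalue $b>a$. So $P_*$ is a top-$k$ eigenspace. □

#### Proof of Theorem 4.2

Let $P_*$ maximize $f$ on $\mathcal Y$. It is critical because $\mathcal Y$ is flow-invariant. The spectrum is simple, so zero is not a weight and no nonzero skew-symmetric matrix commutes with $A$. Lemma 4.8 applies with $\mathcal S=\mathcal Y$. The set $\mathcal T$ is then the whole intersection of $\mathcal Y$ with the chart, so it is irreducible and Zariski dense in $\mathcal Y$.

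*Step 1: $\mathcal T$ is a linear space.* In the eigenbasis, the positions of a given weight lie in distinct rows and distinct columns. So $\xi_{w,j}=Z_w(Z_w^\top Z_w)^j$ is the entrywise $(2j+1)$-th power of $Z_w$.

For $w<0$, the field $\xi_{w,0}$ is tangent by Lemma 4.8(a). The fields $w^2\xi_{w,1}$ and $3w^4\xi_{w,2}$ are multihomogeneous parts of $C_w$ and $Q_w$. The bracket of $\xi_{w,1}$ and $\xi_{w,j}$ is $(2j-2)\xi_{w,j+1}$. Hence all $\xi_{w,j}$ are tangent.

Consider all relations valid on $\mathcal T$ that say that an entry is zero, or that two entries of the same weight are equal, or that they are opposite. They define a linear space $\mathcal J=\bigoplus_w\mathcal J_w$ containing $\mathcal T$. By irreducibility, some nonsingular $Z\in\mathcal T$ satisfies no further relation of these forms.

At this point, the free coordinates of each $\mathcal J_w$ have distinct nonzero absolute values. By the Vandermonde determinant, the vectors $\xi_{w,j}(Z)$ span $\mathcal J$. Thus $\dim\mathcal T\ge\dim\mathcal J$, and $\mathcal T=\mathcal J$.

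*Step 2: $\mathcal J$ is closed under the triple product $\{x,y,z\}=xy^\top z+zy^\top x$.* Lemma 4.8(b,c) gives $\{Z_u,Z_v,Z_w\}\in\mathcal J$ for all $Z\in\mathcal J$. If $x$ and $y$ have the same weight, then $xy^\top$ and $x^\top y$ are diagonal. The triple product is therefore symmetric in any two arguments of equal weight. Polarization gives $\{\mathcal J_u,\mathcal J_v,\mathcal J_w\}\subseteq\mathcal J$.

*Step 3: $\mathcal O\subseteq\mathcal Y$.* Let $\mathfrak s$ be the Lie algebra of the closed group $\{g:g\cdot\mathcal Y=\mathcal Y\}$. A matrix belongs to $\mathfrak s$ if its vector field in the chart is tangent to $\mathcal J$, because a neighbourhood of $0$ in $\mathcal J$ is Zariski dense in $\mathcal Y$.

The fields of $A$, $P_*$ and $\Omega_U$ are $HZ$, $-Z$ and $U+ZU^\top Z$. By Step 2, $\mathfrak s$ contains $A$, $P_*$, and $\Omega_U$ for all $U\in\mathcal J$.

For $Z\in\mathcal J$, Step 2 also gives $U=\arctan Z\in\mathcal J$. The projector with coordinate $Z$ is $e^{\Omega_U}P_*e^{-\Omega_U}$, so it belongs to $\mathfrak s$. These projectors are Zariski dense in $\mathcal Y$, and $\mathfrak s$ is a linear space. Hence every projector in $\mathcal Y$ belongs to $\mathfrak s$, including $P_0$. It follows that $\mathfrak g\subseteq\mathfrak s$ and $\mathcal O\subseteq\mathcal Y$.

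By Lemma 4.7, the iterates and their limit lie in $\mathcal O$. Since $\mathcal O\subseteq\mathcal Y$, both remaining assertions follow from Lemma 4.6. □

#### Proof of Theorem 4.3

We use the following classification (Serre, 1979; Pink, 1998, Section 4). *Let a simple Lie algebra $\mathfrak h\subsetneq\mathfrak{sl}_n(\mathbb C)$ act irreducibly and contain a diagonalizable matrix with exactly two eigenvalues. Then either the two multiplicities are equal, or $\mathfrak h$ is $\mathfrak{sl}_p$ acting on $\Lambda^q\mathbb C^p$, with $2\le q\le p-2$ and multiplicities $\binom{p-1}{q-1}$ and $\binom{p-1}{q}$.* Replacing $q$ by $p-q$ interchanges these last two numbers.

*Non-exceptional sizes.* Let the spectrum be simple and $P_0$ indecomposable. Every complex invariant subspace of $A$ is spanned by some of the $v_i$, so $\mathfrak g_{\mathbb C}$ acts irreducibly. It is therefore reductive with scalar centre, and $\mathbb C^n$ is a tensor product of irreducible representations of its simple factors.

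The matrix $P_0$ has two eigenvalues, so it has a nonzero component in exactly one simple factor. Two nonzero components would give at least three eigenvalues. Any other simple factor would be generated by the image of $A$ alone, which is impossible. Thus there is exactly one simple factor.

If $(n,k)$ is neither exceptional nor $(4,2)$, the classification forces this factor to be $\mathfrak{sl}_n$. For $n=2$ this holds because $\mathfrak{sl}_2$ has no proper simple subalgebra. Then $\mathcal O=\mathrm{Gr}$, and Theorem 4.2 applies.

For $(4,2)$, use the space $\mathcal J$ from the preceding proof. A point $Z$ of a chart is indecomposable exactly when the bipartite graph of its nonzero entries is connected. By Zariski openness, some $Z\in\mathcal J$ has this property, so at most one of its four entries vanishes. If one does, then $ZZ^\top Z\in\mathcal J$ is nonzero in that position. All four weights are therefore negative, and $P_*$ is optimal.

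An exceptional pair with $n=2k\ge6$ satisfies $n\le k(k+1)/2$. So does a binomial pair, since $n=kp/q\le kp/2$ and $k\ge p-1$.

*Counterexamples for $n=2k\ge6$.* Let $A=\operatorname{diag}(D,-D)$ with $D=\operatorname{diag}(k,k-1,\dots,2,-1)$. Start from the span of $\binom IZ$, where $Z$ is skew-symmetric with all off-diagonal entries nonzero. Its bipartite graph is connected because $k\ge3$.

Let $S=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. The start is a maximal isotropic subspace for $S$, and both $A$ and $2P_0-I$ lie in $\mathfrak{so}(S)$. So $\mathcal O$ is a connected family of maximal isotropic subspaces. On such a family, the dimension of the intersection with $\mathbb R^k\oplus0$ has constant parity. For the start this dimension is $\dim\ker Z\equiv k\pmod 2$. For the top eigenspace it is $k-1$. Hence the optimum is not in $\mathcal O$.

*Counterexamples for binomial pairs.* Let $\rho$ be the action of $\mathfrak{gl}_p$ on $\Lambda^q\mathbb R^p$ by derivations. Take

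$$A=\rho\big(\operatorname{diag}(2,4,\dots,2^{p-1},-2^p)\big),\qquad P_0=\rho(xx^\top),\qquad x=(1,\dots,1)^\top/\sqrt p.$$

The eigenvectors of $A$ are indexed by $q$-subsets, and their eigenvalues are distinct. An eigenvalue is negative exactly when its subset contains $p$. The matrix $P_0$ projects onto $x\wedge\Lambda^{q-1}\mathbb R^p$, which has dimension $k$. Its entries between subsets differing by one exchange are $\pm1/p$, so it is indecomposable.

Every point of $\mathcal O$ has the form $y\wedge\Lambda^{q-1}\mathbb R^p$. Such a point is critical only if $y$ is a multiple of a coordinate vector $e_i$. It then contains an eigenvector whose subset includes $i$ and $p$, and omits one whose subset avoids both. The first eigenvalue is negative and the second is positive, so the point is not optimal. □

#### Proof of Theorem 4.4

We first show that $F_\alpha$ is a diffeomorphism. Shifting $A$ does not change $F_\alpha$, so assume $0\preceq A\preceq LI$. At any $P$, write $A=\begin{pmatrix}M&G^\top\\G&N\end{pmatrix}$. In graph coordinates based at $P$, the derivative of $F_\alpha$ is

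$$E\longmapsto E+\alpha(NE-EM)+\alpha^2GE^\top G.$$

The inequality $A^2\preceq LA$ gives $N\succeq GG^\top/L$. The quadratic form of the derivative is therefore at least

$$(1-\alpha L)\|E\|^2+(\alpha/L-\alpha^2)\|G^\top E\|^2,$$

which is positive for $E\neq0$. So $F_\alpha$ is a covering map of $\mathrm{Gr}$. It is homotopic to $F_0=\mathrm{id}$, and hence is a diffeomorphism.

Every orbit converges to a critical point by Lemma A.1. These points are hyperbolic, with multipliers $1+\alpha w$. The stable manifold of each is a connected immersed analytic manifold, whose codimension is the number of positive weights, counted with multiplicity. Only $P_*=\operatorname{span}(v_1,\dots,v_{k-1},v_{k+1})$ gives codimension one. The stable manifolds of the other nonoptimal points have zero $(d-1)$-dimensional measure.

Suppose the stable manifold of $P_*$ meets $\{\Psi=1\}$ in a set of positive measure. By analyticity it is then contained in $\{\Psi=1\}$. In the chart at $P_*$, that set is the hyperplane $Z_+=0$, so the local stable manifold is a neighbourhood of $0$ in this hyperplane. Invariance and (4) imply $C(Z)_+=0$ for every $Z=Z_-$.

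Index rows and columns by eigenvectors. The entry $C(Z)_{k,k+1}$ has positive weight and contains the nonzero term

$$(\lambda_k-\lambda_1)(\lambda_n-\lambda_{k+1})\,Z_{k,1}Z_{n,1}Z_{n,k+1},$$

whose three factors have negative weight. This is a contradiction. □

## 5 DISCUSSIONS

A vanishing Binet–Cauchy overlap obstructs the gradient flow, but in general it does not obstruct the truly block solver. For the spectra treated here, the remaining obstructions are common invariant subspaces and, on blocks of exceptional size, a proper Lie symmetry.

There are three limitations. First, when $A$ has both repeated eigenvalues and repeated differences, Lemma 4.6 still identifies the limiting value as $\max_{\mathcal Y}f$, but we have no explicit formula for it. Second, we give no bound on the number of iterations. No bound can be uniform over indecomposable starts, since they accumulate at saddle points. A bound in terms of a quantitative measure of indecomposability would be the analogue of the dependence on $\gamma$ in Xu and Gao (2018). Third, we do not know whether a single randomly chosen constant step-size suffices for each prescribed start in Theorems 4.1–4.3.

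## SUPPLEMENTARY MATERIAL

### A Two Dynamical Lemmas

The first lemma follows the Łojasiewicz argument of Absil et al. (2005). The second is a Lyapunov–Perron construction, included because we need an analytic graph.

**Lemma A.1.** *For every admissible schedule, the iterates converge to a critical point.*

*Proof.* Let $\sigma_j$ be the singular values of $G_t$. In corresponding singular bases, the update with step-size $\alpha$ replaces orthonormal vectors $x_j$ by $(x_j+\alpha\sigma_ju_j)/\sqrt{1+\alpha^2\sigma_j^2}$, where $u_j^\top Ax_j=\sigma_j$. Hence $\|X_{t+1}-X_t\|\le\alpha\|G_t\|$, and

$$f(X_{t+1})-f(X_t)=\sum_j\frac{\alpha\sigma_j^2\,[2+\alpha(u_j^\top Au_j-x_j^\top Ax_j)]}{2(1+\alpha^2\sigma_j^2)}\ge\frac{2-\bar\alpha L}{10}\,\alpha\|G_t\|^2.$$

Put $e_t=\lim_sf(X_s)-f(X_t)$. If some $e_t$ vanishes, the sequence is eventually constant. Otherwise, the Łojasiewicz inequality on a compact analytic manifold gives $\|G_t\|\ge\kappa e_t^\theta$ for large $t$, with $\kappa>0$ and $0<\theta<1$. Therefore

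$$\|X_{t+1}-X_t\|=O\big((e_t-e_{t+1})e_t^{-\theta}\big)=O\big(e_t^{1-\theta}-e_{t+1}^{1-\theta}\big),$$

which is summable. The limit is critical because $\sum_t\alpha_{t+1}\|G_t\|^2<\infty$ and $\sum_t\alpha_t=\infty$. □

Write $Z_\le=Z_-+Z_0$.

**Lemma A.2.** *Each critical point has a chart neighbourhood $\mathcal U=\{\|Z_\le\|<r,\ \|Z_+\|<r\}$ with the following property. For every admissible schedule, there is an analytic map $\psi$ on $\{\|Z_\le\|<r\}$, with $\|\psi\|\le r/2$, such that every orbit staying in $\mathcal U$ starts on the graph $Z_+=\psi(Z_\le)$. Along an orbit starting on this graph, $Z_-$ and $Z_+$ tend to zero.*

*Proof.* Let $\delta$ be the minimum of $2/\bar\alpha-L$ and the smallest positive difference of eigenvalues. The operator $T_t=I+\alpha_tH$ has norm at most $1-\delta\alpha_t$ on negative weights, is the identity on weight zero, and expands positive weights by at least $1+\delta\alpha_t$.

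By (3), $F_{\alpha_t}(Z)=T_tZ+\alpha_tg_t(Z)$. The map $g_t$ is holomorphic on a fixed complex ball and satisfies $\|g_t(Z)\|=O(\|HZ\|^2)$, uniformly in $t$ and the schedule.

Set $\rho_t=\prod_{s\le t}(1-\delta\alpha_s/2)$, which tends to zero. Telescoping and induction give, respectively,

$$\sum_{s>t}\alpha_s\rho_{s-1}=\frac{2\rho_t}{\delta},\qquad\sum_{s\le t}\alpha_s\rho_{s-1}\prod_{s<j\le t}(1-\delta\alpha_j)\le\frac{2\rho_t}{\delta}.\tag{6}$$

Give complex sequences $(Z(t))_{t\ge0}$ the norm

$$\|Z\|_*=\sup_t\max\big\{\|Z_0(t)\|,\ \|Z_-(t)\|/\rho_t,\ \|Z_+(t)\|/\rho_t\big\}.$$

For $\zeta=\zeta_\le$ with $\|\zeta\|<r$, consider the equations

$$Z_\le(t)=T_t\cdots T_1\zeta+\sum_{s\le t}\alpha_sT_t\cdots T_{s+1}\,g_s(Z(s-1))_\le,$$

$$Z_+(t)=-\sum_{s>t}\alpha_s(T_s\cdots T_{t+1})^{-1}g_s(Z(s-1))_+,$$

where the inverses are taken on positive weights. By (6), the sums define a holomorphic map of norm $O(\|Z\|_*^2)$. By Cauchy's estimate, its Lipschitz constant on the ball $\|Z\|_*\le2r$ is $O(r)$.

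For small $r$, the right-hand sides therefore define a contraction of this ball. The fixed point is an orbit, depends holomorphically on $\zeta$, and is real for real $\zeta$. Put $\psi(\zeta)=Z_+(0)$. Then $\|\psi\|=O(r^2)\le r/2$ for small $r$.

Shrink $r$ so that every $g_t$ is $\delta/4$-Lipschitz on $\|Z\|\le6r$. Let $D(t)$ be the difference between an orbit staying in $\mathcal U$ and the constructed orbit with the same $\zeta$. If $\|D_\le(t-1)\|\le\|D_+(t-1)\|$, as holds initially, then

$$\|D_\le(t)\|\le(1+\delta\alpha_t/2)\|D_+(t-1)\|\le\|D_+(t)\|.$$

Since $D$ is bounded and $\sum_t\alpha_t=\infty$, we get $D_+(0)=0$. □

### B Proofs of Lemmas 4.5–4.7

*Proof of Lemma 4.5.* For a $k$-subset $J$, let $V_J=(v_j)_{j\in J}$, $\pi_J=\det(V_J^\top PV_J)$ and $\lambda_J=\frac12\sum_{j\in J}\lambda_j$. With $P=XX^\top$, the Binet–Cauchy formula gives

$$\det(X^\top e^{2sA}X)=\sum_Je^{4s\lambda_J}\pi_J.$$

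Its logarithmic derivative is $4f(\phi_s(P))$. Hence $f_\infty(P)=\max\{\lambda_J:\pi_J\ne0\}\ge f(P)$, and the sublevel sets of $f_\infty$ are defined by equations $\pi_J=0$. The normalized Plücker vector of $e^{sA}X$ converges, so the flow converges to a fixed point.

Choose the eigenbasis adapted to $P_*$. An entry of $Z$ of weight $w$ is, up to sign, a minor of $\binom IZ$ with $\lambda_J=f(P_*)+w/2$. So $Z_+\ne0$ implies $f_\infty(Z)>f(P_*)$. If $Z_+=0$, the flow converges to $Z_0$. This point is the image of $P_*$ under a rotation commuting with $A$, so it has the same value of $f$. □

*Proof of Lemma 4.6.* Let $\mathcal Y_m$ be the Zariski closure of the points reachable in $m$ real steps. It is irreducible, and $\mathcal Y_m\subseteq\mathcal Y_{m+1}$ because $F_0=\mathrm{id}$. Each strict inclusion raises the dimension. At the first equality, $\mathcal Y_m$ is invariant under all $F_\alpha$ and the chain stops. Thus $\mathcal Y=\mathcal Y_d$, which proves the first two assertions.

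Fix an admissible tail. For $T\ge d$, let $\Phi_T(\alpha_1,\dots,\alpha_d)=P_T$. We show that every $\Phi_T$ has generic rank $\dim\mathcal Y$.

Work in the chart at a minimizer of $f$ on $\mathcal Y$, which is critical by flow-invariance. Lemma 4.5, applied to $-A$, places the points of $\mathcal Y$ in this chart inside the subspace $Z_-=0$. For $\alpha>0$, the derivative $DF_\alpha(0)=I+\alpha H$ is injective on that subspace. The same injectivity therefore holds at all points of a nonempty Zariski open subset of $\mathcal Y$. A map of generic rank $\dim\mathcal Y$ has Zariski dense image, so it generically takes values in this subset. Composing it with $F_\alpha$ preserves its generic rank, and the assertion follows by induction on $T$.

Let $c=\max_{\mathcal Y}f$. There are finitely many critical values, so the critical points with $f<c$ form a compact set. Cover it by finitely many neighbourhoods from Lemma A.2, centred at points of the set.

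Suppose the last assertion of the lemma fails. By Lemma A.1, there are a time $T\ge d$ and one such neighbourhood $\mathcal U$, with centre $P_*$, such that the orbit stays in $\mathcal U$ from time $T$ onward for a set of parameters of positive measure.

Take $\psi$ for the schedule $(\alpha_t)_{t>T}$, and put $h(Z)=Z_+-\psi(Z_\le)$. The analytic map $h\circ\Phi_T$ vanishes on a set of positive measure, hence on a connected component of $\Phi_T^{-1}(\mathcal U)$. At a generic point of this component, $\Phi_T$ has rank $\dim\mathcal Y$ and takes a nonsingular value. So $h$ vanishes on a nonempty open subset $\mathcal Y'$ of the nonsingular part of $\mathcal Y$.

Let $Z\in\mathcal Y'$. By flow-invariance, $h(e^{sH}Z)=0$ for small $s$. By analyticity in $s$, this persists for $s\ge0$ as long as the flow line stays in $\mathcal U$. Along that line, the norm of the nonpositive part does not increase. If $Z_+\ne0$, the norm of the positive part increases to $r$, contradicting $\|\psi\|\le r/2$.

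Thus $Z_+=0$ on $\mathcal Y'$, and Lemma 4.5 gives $f_\infty\le f(P_*)$ there. This condition is algebraic and $\mathcal Y'$ is Zariski dense, so it holds on all of $\mathcal Y$. Then $c\le f(P_*)<c$, a contradiction. □

*Proof of Lemma 4.7.* The algebra $\mathfrak g$ is closed under transposition, so it is reductive. Since $\mathfrak g=\operatorname{span}(A,P_0)+[\mathfrak g,\mathfrak g]$, its skew-symmetric part $\mathfrak k$ lies in the semisimple algebra $[\mathfrak g,\mathfrak g]$. There it is the fixed algebra of the Cartan involution $B\mapsto-B^\top$. It therefore generates a compact matrix group $\mathcal K$ (Knapp, 2002, Chapters VI–VII).

Every $P\in\mathcal K\cdot P_0$ is a conjugate of $P_0$ by an element of $\mathcal K$, so $P\in\mathfrak g$. For $B\in\mathfrak g$, it follows that

$$B'=(I-P)BP=\tfrac12\big([P,[P,B]]-[P,B]\big)\in\mathfrak g.$$

The matrices $B$ and $B'-B'^\top\in\mathfrak k$ induce the same tangent vector at $P$. So the compact manifold $\mathcal K\cdot P_0$ is invariant under $\exp\mathfrak g$ and equals $\mathcal O$. Finally, taking $B=A$ and using $A'^2=0$ gives $F_\alpha(P)=e^{\alpha A'}\cdot P\in\mathcal O$. □
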